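# On the Peak Contact Pressure of Energy-Optimal Gap Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A supported linear elastic body is in frictionless contact with a rigid obstacle, and the initial gap is designed under a volume constraint and a pointwise lower bound. We prove that the design of least equilibrium potential energy has a peak pressure at most $\tau$ times the least possible one. The constant $\tau$ measures the effect of truncation on the elastic energy and does not depend on the load or on the constraints. It is finite for every discrete structure and for bounded, partly clamped bodies with a sufficiently smooth contact boundary. For the isotropic half-space, $\tau=1$. If the stiffness is equivalent within a factor $\kappa$ to one obeying a maximum principle, then $\tau\le(1+\sqrt\kappa)^2/(4\sqrt\kappa)$, and the resulting estimate is sharp.

For discrete structures, we give necessary and sufficient conditions for the energy design to minimize the peak force for all data, with no bounds, lower bounds, or two-sided bounds on the gap. With lower bounds, the least peak force is NP-hard to approximate within any fixed power below $1/2$ of the condition number of the flexibility matrix. The energy design attains the power $1/2$.

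**Key Words.** Contact problems, optimal shape design, min-max problems, maximum principle, approximation bounds, computational complexity.

## 1. Introduction

Let a linear elastic body be pressed against a rigid frictionless obstacle whose shape is at our disposal. We would like the largest contact pressure to be as small as possible. This is Problem (M), studied by Conry and Seireg (Ref. 1) and Haug and Kwak (Ref. 2). It is nonsmooth and nonconvex. Benedict and Taylor (Ref. 3) proposed to minimize the equilibrium potential energy instead, expecting the same design to result. This is Problem (P), which is convex.

The closest earlier work is that of Klarbring (Ref. 4), who examined this expectation for a discrete structure with flexibility matrix $A$. He showed that it can fail. His main result, Theorem 5.1 of Ref. 4, states that it is correct if all row sums of $A$ are positive and the volume of the gap is the only constraint. That theorem gives no estimate of the loss when a row sum is negative. It also does not cover bounds on the gap, although a lower bound is present whenever material can only be removed.

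Later work treats almost constant stresses on energy-optimal shapes (Klarbring and Haslinger, Ref. 5), controlled pressure distributions (Páczelt, Ref. 6), direct numerical minimization of the peak force (Hilding, Klarbring, and Pang, Ref. 7), and stress-dependent cost functionals (Haslinger, Ref. 8); see also the survey in Ref. 9. We know of no earlier general estimate of the peak pressure of the energy design in terms of the optimal one, and of no characterization of equivalence under bounds on the gap.

This paper proves the following.

(i) Under a volume constraint and any lower bound on the gap, the energy design is optimal for (M) up to a factor $\tau$ that depends on the body alone (Theorem 5.1). No sign condition is needed. We give a sharp bound on this factor (Theorem 5.2). The factor equals one for the isotropic half-space, is finite for bounded partly clamped bodies with a sufficiently smooth contact boundary, and is bounded independently of the mesh size for linear finite elements with a flat contact boundary (Corollary 5.1).

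(ii) For discrete structures with lower bounds, the two problems have the same solutions for all data if and only if certain Schur complements of $A$ have positive row sums (Theorem 5.3). Klarbring's theorem is the sufficiency part of the case in which no node carries a bound.

(iii) For discrete structures with lower bounds, (i) gives a factor of order $\operatorname{cond}(A)^{1/2}$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time method achieves a smaller exponent, even when $A$ has positive row sums (Theorem 3.3).

(iv) For discrete structures with two-sided bounds, the energy designs solve (M) for all data exactly for one explicit family of matrices (Theorem 6.1). Estimate (i) does not extend to such bounds (Example 6.1).

Section 2 sets up the state problem. Sections 3 and 4 treat (M) and (P), respectively; Section 3 also answers the two questions at the end of Ref. 4. The problems are compared in Section 5, two-sided bounds are the subject of Section 6, and Section 7 contains concluding comments.

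**Notation.** We write $v^\pm=\max(\pm v,0)$. Relations between functions hold almost everywhere. The vector of ones is $U$, the $i$th unit vector is $e_i$, and the superscript $t$ denotes transposition. Subvectors and submatrices are written $x_I$ and $A_{IJ}$. The spectral condition number is $\operatorname{cond}(A)$.

## 2. State Problem

Let $g$ be the gap and $w^*$ the normal displacement that the load would produce without the obstacle. As in Ref. 4, changes of $g$ do not affect the stiffness. Our design variable is the interference $q=w^*-g$, and compressive pressures are counted as positive.

Discrete and continuous bodies are treated together. The potential contact boundary is a measure space $\Gamma$ of finite positive measure. The normal displacements away from the obstacle form a real Hilbert space $H$, continuously and densely embedded in $L^1(\Gamma)$. Its scalar product $a$ is the stiffness form. The flexibility operator $A:L^\infty(\Gamma)\to H$ is defined by

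$$a(Ap,v)=\int pv,\qquad v\in H. \tag{1}$$

It is injective, since $H$ is dense.

In the *discrete case*, $\Gamma=\{1,\dots,n\}$ carries the counting measure, $A$ is a symmetric positive-definite matrix, and $a(u,v)=u^tA^{-1}v$. This is the setting of Ref. 4, whose force vector is $P=-p$.

For a continuous body, let $\mathcal W$ be the Hilbert space of displacement fields, with the elastic form $e$ as scalar product, and let $\gamma$ be the normal trace. Then

$$H=\gamma(\mathcal W),\qquad a(v,v)=\min\{e(w,w)\mid \gamma w=v\}. \tag{2}$$

Subtracting the obstacle-free solution shows that the equilibrium potential energy equals, up to a constant independent of the design,

$$E(q)=\min\{\tfrac12a(v,v)\mid v\in H,\ v\ge q\}. \tag{3}$$

Here $E(q)=+\infty$ if no $v$ is feasible. We say that $q\in L^1(\Gamma)$ *has the pressure* $p\in L^\infty(\Gamma)$ if the contact conditions

$$p\ge0,\qquad Ap\ge q,\qquad p\,(Ap-q)=0 \tag{4}$$

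hold. In that case, $a(Ap,v-Ap)=\int p(v-q)\ge0$ for all $v\ge q$. Thus $Ap$ is the minimizer in (3), and $p$ is unique. We put $J_M(q)=\|p\|_\infty$, and $J_M(q)=+\infty$ if (4) has no bounded solution. In the discrete case, (4) is always solvable.

The design constraints $g\ge g_1$ and $\int g\le V$ define the set

$$K=\Big\{q\in L^1(\Gamma)\ \Big|\ q\le h,\ \int q\ge\delta\Big\}, \tag{5}$$

where $h=w^*-g_1$ and $\delta=\int w^*-V$. We allow any measurable $h$ with values in $(-\infty,+\infty]$ and $h^-\in L^1(\Gamma)$. The value $+\infty$ means that the gap is not bounded below at that point. Define

$$\Phi(v)=\int\min(v,h).$$

This functional is finite, concave, and Lipschitz continuous on $L^1(\Gamma)$. The next statement is immediate from (4) and (5).

**Proposition 2.1.** If $q\in K$ has the pressure $p$, then $p=0$ where $Ap>h$, $q\le\min(Ap,h)$, and $\Phi(Ap)\ge\delta$. Conversely, if $p\ge0$ is bounded and vanishes where $Ap>h$, then $\min(Ap,h)$ has the pressure $p$.

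We call the data $(h,\delta)$ *nontrivial* if

$$\Phi(0)<\delta<\int h. \tag{6}$$

The other cases need no study. If $\delta\le\Phi(0)$, then $\min(0,h)\in K$, and both $E$ and $J_M$ are minimized precisely by the designs $q\le0$ in $K$. If $\delta\ge\int h$, then $K$ has at most one element.

## 3. Problem (M): Least Peak Pressure

The first design problem is

$$\text{(M)}\qquad \text{minimize } J_M(q)\ \text{ over } q\in K.$$

Without bounds on the gap, Ref. 4 reduces the discrete problem to a linear program. Its solution can be written down, also for continuous bodies. Put $\alpha=A1$, and note that $\int\alpha=a(\alpha,\alpha)>0$.

**Theorem 3.1.** Let $h\equiv+\infty$ and $\delta>0$. The optimal value of (M) is $t_*=\delta/\int\alpha^+$. It is attained by $q=Ap_*$, where $p_*=t_*$ on $\{\alpha>0\}$ and $p_*=0$ elsewhere.

**Proof.** If $q\in K$ has the pressure $p$, then

$$\delta\le\int q\le\int Ap=\int\alpha p\le\|p\|_\infty\int\alpha^+.$$

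For $q=Ap_*$, equality holds throughout. □

Klarbring asked whether local minimizers with zero and nonzero contact force can coexist when the row sums of $A$ are not all positive. They cannot.

**Theorem 3.2.** In the discrete case with $h\equiv+\infty$, every local minimizer of (M) is global, for every $A$ and $\delta$.

**Proof.** Let $q$ be a local minimizer with pressure $p\ne0$. Suppose that $q_i<(Ap)_i$ for some $i$, and take $C>|U^tq|$. For small $s>0$, the design $(1-s)(q+Cse_i)$ lies in $K$ and has the pressure $(1-s)p$, a contradiction. Hence $q=Ap$.

Let $p_*$ be as in Theorem 3.1, or $p_*=0$ if $\delta\le0$. For $0\le s\le1$, the design $A((1-s)p+sp_*)$ lies in $K$, and its cost is at most $(1-s)\|p\|_\infty+s\|p_*\|_\infty$. Local minimality gives $\|p\|_\infty\le\|p_*\|_\infty$. □

His other question concerns the relation between the generalized-gradient condition (27) of Ref. 4 and the exact optimality conditions in Theorem 3.4 of that paper. The former is strictly weaker, even when the row sums are positive.

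**Example 3.1.** Let $h\equiv+\infty$, $\delta=2$, and

$$A=\begin{bmatrix}1&0&-1/2\\0&1&1/2\\-1/2&1/2&3/4\end{bmatrix},\qquad A^{-1}=\begin{bmatrix}2&-1&2\\-1&2&-2\\2&-2&4\end{bmatrix}.$$

The design $q=(1,1,0)^t$ has the pressure $p=q$. Nodes 1 and 2 carry the peak, and node 3 touches without force. The first row of $A^{-1}$ is $(2,-1,2)$. For $I=\{1,2\}$, the second row of $(A_{II})^{-1}$, extended by zero, is $(0,1,0)$. Their convex combination with weights $1/4$ and $3/4$ is $U^t/2$, so condition (27) of Ref. 4 holds. However, $AU=(1/2,3/2,3/4)^t$, and the optimal value is $8/11<1=J_M(q)$.

A lower bound on the gap makes the problem much harder.

**Theorem 3.3.** Fix $0<\eta<1/2$. In the discrete case, it is NP-hard to approximate the optimal value of (M) within the factor $\operatorname{cond}(A)^{1/2-\eta}$. This holds for rational nontrivial data with finite $h$ and with $AU$ a positive multiple of $U$.

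**Proof.** We reduce from the NP-complete problem of deciding whether a simple graph with $\nu$ vertices and $m$ edges has a cut with at least $k$ edges, where $1\le k\le m$ (Ref. 10). Replace each edge by two opposite arcs, and put

$$n=2\nu+2m+2\ge8,\qquad \varepsilon=n^{-\lceil2/\eta\rceil}.$$

Introduce a variable $x_v$ for each vertex and a variable $y_r$ for each arc, and let $Y=\sum_r y_r$. The following table lists $n$ contact nodes and defines the rows of a matrix $G$ as linear forms in $(x,y)$.

| Node | Row of $G$ | Bound $h$ |
|---|---|---|
| $v+$ and $v-$, for each vertex $v$ | $x_v$ and $-x_v$ | $1$ |
| $r$, for each arc $r=(v,w)$ | $y_r-x_v+x_w$ | $0$ |
| $0$ | $\varepsilon Y$ | $1$ |
| $*$ | $-(1+\varepsilon)Y$ | $-4m$ |

Set

$$A=\varepsilon^2\,\mathrm{Id}+GG^t,\qquad \delta=\varepsilon(2k-1)-4m.$$

These data have polynomial size and satisfy (6). The rows of $G$ sum to zero, so $AU=\varepsilon^2U$. The squares of the entries of $G$ sum to at most $2\nu+16m$, so $\operatorname{cond}(A)\le8n/\varepsilon^2$.

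For a force vector $p$, put $(x,y)=G^tp$ and $u=Ap=\varepsilon^2p+G(x,y)$. Explicitly,

$$y_r=p_r+\varepsilon p_0-(1+\varepsilon)p_*,\qquad x_v=p_{v+}-p_{v-}-\sum_{r\text{ leaving }v}p_r+\sum_{r\text{ entering }v}p_r. \tag{7}$$

Suppose first that some cut has at least $k$ edges. Prescribe $x_v=\pm(1-n\varepsilon^2)$ according to the side containing $v$. Take

$$p_0=p_*=0,\qquad p_r=(x_v-x_w)^+/(1+\varepsilon^2),\quad r=(v,w).$$

The second equation in (7) can then be met with $0\le p_{v\pm}\le1+2m\le n$. We obtain $u_{v\pm}\le1$, $u_{v+}+u_{v-}\ge0$, and $u_r=(x_v-x_w)^-$. Moreover,

$$2m\ge Y\ge 2k(1-n\varepsilon^2)/(1+\varepsilon^2)\ge2k-1.$$

Hence $u_0=\varepsilon Y\le1$ and $u_*\ge-4m$. Thus $p$ vanishes where $u>h$, and $\Phi(u)\ge\varepsilon Y-4m\ge\delta$. By Proposition 2.1, the optimal value is at most $n$.

Suppose next that every cut has at most $k-1$ edges. Let $q\in K$ have the pressure $p$, and put

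$$T=\|p\|_\infty,\qquad X=\sum_v(|x_v|-1)^+.$$

If $p_r>0$, then $u_r=q_r\le0$, so $y_r\le x_v-x_w$. If $p_r=0$, then (7) gives $y_r\le\varepsilon T$. Therefore,

$$Y\le\sum_{\text{edges }\{v,w\}}|x_v-x_w|+2m\varepsilon T\le2(k-1)+mX+2m\varepsilon T.$$

For the last step, project $x$ onto $[-1,1]^\nu$. This changes the edge sum by at most $mX$, and on the cube this convex sum is largest at a vertex. We also have

$$q_{v+}+q_{v-}\le-(|x_v|-1)^++2\varepsilon^2T,\qquad q_r\le0,\qquad q_0\le\varepsilon Y+\varepsilon^2T,\qquad q_*\le-4m.$$

Adding these inequalities and using $\varepsilon m\le1$ gives

$$\delta\le2\varepsilon(k-1)-4m+n\varepsilon^2T.$$

Hence $T\ge1/(n\varepsilon)$.

The two cases are separated by the factor $n^{-2}/\varepsilon$, whereas

$$\operatorname{cond}(A)^{1/2-\eta}\le(8n)^{1/2}\varepsilon^{2\eta-1}\le n^{-3}/\varepsilon.$$

An approximation within the stated factor would distinguish them. □

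## 4. Problem (P): Least Potential Energy

The second design problem is

$$\text{(P)}\qquad\text{minimize }E(q)\ \text{ over }q\in K.$$

In the discrete case, this is a convex quadratic program in $(q,v)$, and is therefore solvable in polynomial time (Ref. 11).

The optimality system below corresponds to Theorem 6.1 of Ref. 4. Systems with such a pressure cap also occur in elastic-plastic contact (Ref. 12) and in constrained energy problems of potential theory (Ref. 13). We include a proof for the present setting.

**Theorem 4.1.** Let the data be nontrivial. There exist $\mu>0$ and $p\in L^\infty(\Gamma)$ such that, with $u=Ap$,

$$0\le p\le\mu,\qquad p=\mu\ \text{ on }\{u<h\},\qquad p=0\ \text{ on }\{u>h\}, \tag{8a}$$

$$\Phi(u)=\delta. \tag{8b}$$

For any such pair, $q_P=\min(u,h)$ is the unique solution of (P). It has the pressure $p$, and $J_M(q_P)=\mu$.

**Proof.** The supremum of $\Phi$ over $L^1(\Gamma)$ is $\int h>\delta$. By density, $\Phi(v)>\delta$ for some $v\in H$. Thus the problem

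$$\min\{\tfrac12a(v,v)\mid v\in H,\ \Phi(v)\ge\delta\}$$

has a solution $u$ and satisfies Slater's condition. The multiplier and chain rules of convex analysis (Ref. 14) give $\mu\ge0$ and a supergradient $\theta\in L^\infty(\Gamma)$ of $\Phi$ at $u$ such that

$$u=A(\mu\theta),\qquad \mu(\Phi(u)-\delta)=0.$$

The supergradients are the functions $0\le\theta\le1$ that equal one on $\{u<h\}$ and zero on $\{u>h\}$. Since $\Phi(0)<\delta$, we have $u\ne0$, and so $\mu>0$. This proves (8), with $p=\mu\theta$.

Now let (8) hold. By Proposition 2.1, $q_P\in K$ has the pressure $p$. The set $\{u<h\}$ has positive measure because $\delta<\int h$, so $\|p\|_\infty=\mu$. If $q\in K$, $v\in H$, and $v\ge q$, then $\Phi(v)\ge\delta$, and

$$a(u,v-u)=\int p(v-u)\ge\mu(\Phi(v)-\Phi(u))\ge0.$$

Consequently, $E(q)\ge\frac12a(u,u)=E(q_P)$, with equality only if $u$ is the minimizer in (3). In that event, $q\le q_P$ and $\int q\ge\int q_P$, so $q=q_P$. □

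**Corollary 4.1.** If $h\equiv+\infty$ and $\delta>0$, then

$$J_M(q_P)\big/\min_KJ_M=\int\alpha^+\Big/\int\alpha.$$

**Proof.** By (8), $p\equiv\mu=\delta/\int\alpha$. Now apply Theorem 3.1. □

## 5. Comparison of the Two Problems

The comparison rests on one property of the body.

**Assumption T.** If $v\in H$, then $|v|\in H$; and

$$\tau:=\sup_{v\in H,\ v\ne0}\frac{a(v,v^+)}{a(v,v)}<\infty.$$

Taking $v\ge0$ shows that $\tau\ge1$. In the discrete case, the assumption always holds. Our main result is the following.

**Theorem 5.1.** Let Assumption T hold, and let the data $(h,\delta)$ be nontrivial. Then

$$J_M(q_P)\le\tau\,J_M(q),\qquad\text{for every }q\in K. \tag{9}$$

If $\tau=1$, then $q_P$ is the unique solution of (M).

**Proof.** Let $\mu,p,u$ be as in Theorem 4.1. It suffices to consider $q\in K$ having a pressure $p'$ with $T:=\|p'\|_\infty\le\mu$. Put

$$u'=Ap',\qquad f=p-p',\qquad v=u-u'=Af.$$

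Split $v=\varphi+\psi$, where

$$\varphi=\min(u,h)-\min(u',h),\qquad\psi=(u-h)^+-(u'-h)^+.$$

At each point, $\varphi$ and $\psi$ are increments of nondecreasing functions between the same two arguments. They never have opposite signs, so $v^\pm=\varphi^\pm+\psi^\pm$.

We have $f\le\mu$ everywhere. Three further sign relations follow from (8a) and Proposition 2.1:

(a) Where $\psi>0$, we have $u>h$. Hence $p=0$ and $f\le0$.

(b) Where $\psi<0$, we have $u'>h$. Hence $p'=0$ and $f\ge0$.

(c) Where $\varphi<0$, we have $u<h$. Hence $p=\mu$ and $f\ge\mu-T$.

The volume constraint gives $\int\varphi=\delta-\Phi(u')\le0$. Thus

$$m:=\int\varphi^-\ge\int\varphi^+.$$

Testing (1) with $v^+$ and with $v^-$, we obtain

$$a(v,v^+)=\int f\varphi^++\int f\psi^+\le\mu m, \tag{10}$$

$$a(v,v^-)=\int f\varphi^-+\int f\psi^-\ge(\mu-T)m. \tag{11}$$

Subtraction gives

$$a(v,v)\le Tm. \tag{12}$$

By (11), the definition of $\tau$, and (12),

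$$(\mu-T)m\le a(v,v^+)-a(v,v)\le(\tau-1)\,a(v,v)\le(\tau-1)Tm.$$

If $m>0$, this yields $\mu\le\tau T$. If $m=0$, then (12) gives $v=0$, so $p'=p$ and $T=\mu$. This proves (9).

Let $\tau=1$. Then $a(z,z^-)\le0$ for all $z\in H$. Taking $z=sv^+-v^-$ and letting $s\to\infty$ gives $a(v^+,v^-)\le0$. By (11),

$$0\le a(v,v^-)\le-a(v^-,v^-).$$

Hence $v^-=0$, so $m=0$, and $v=0$ by (12). It follows that $q\le\min(u,h)=q_P$. The volume constraint forces $q=q_P$. □

The condition $\tau=1$ is the first Beurling–Deny criterion, an energy form of the maximum principle. In that case, the proof is a comparison argument of the kind used for obstacle problems and partial balayage (Ref. 15). When the maximum principle fails, the volume constraint takes its place through (12).

We next bound $\tau$ by comparing $a$ with a form that does obey the maximum principle. Define

$$\rho(\kappa)=\frac{(1+\sqrt\kappa)^2}{4\sqrt\kappa},\qquad\kappa\ge1.$$

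**Theorem 5.2.** Suppose that $H$ is closed under $v\mapsto|v|$ and carries a scalar product $b$ such that

$$b(|v|,|v|)\le b(v,v)\le a(v,v)\le\kappa\,b(v,v),\qquad v\in H.$$

Then $\tau\le\rho(\kappa)$. In particular, in the discrete case with nontrivial data,

$$J_M(q_P)\le\rho(\operatorname{cond}(A))\,\inf_KJ_M. \tag{13}$$

For each $\kappa\ge1$, no factor smaller than $\rho(\kappa)$ is valid for all discrete problems with $\operatorname{cond}(A)\le\kappa$.

**Proof.** We use the standard argument for the Kantorovich inequality (see Ref. 16). Write $a(v,w)=b(Lv,w)$. The operator $L$ is self-adjoint for $b$ and has its spectrum in $[1,\kappa]$. From $(L-1)(\kappa-L)\ge0$, we get

$$2\sqrt\kappa\,\|Lv\|_b\|v\|_b\le\|Lv\|_b^2+\kappa\|v\|_b^2\le(\kappa+1)\,a(v,v).$$

Since $a(v,|v|)\le\|Lv\|_b\|v\|_b$, it follows that

$$a(v,v^+)=\tfrac12a(v,v)+\tfrac12a(v,|v|)\le\Big(\frac12+\frac{\kappa+1}{4\sqrt\kappa}\Big)a(v,v)=\rho(\kappa)\,a(v,v).$$

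For (13), take for $b$ a multiple of the Euclidean scalar product and apply Theorem 5.1.

To prove sharpness, let $\kappa>1$ be such that $c=2\sqrt\kappa/(\kappa+1)$ is rational. Choose $n$ and $\zeta\in\{-1,1\}^n$ with $U^t\zeta=cn$. The unit vectors $U/\sqrt n$ and $\zeta/\sqrt n$ have scalar product $c$. Hence there are orthonormal vectors $f_1,f_2$ with

$$\frac U{\sqrt n}=\frac{\sqrt\kappa f_1+f_2}{\sqrt{\kappa+1}},\qquad\frac\zeta{\sqrt n}=\frac{f_1+\sqrt\kappa f_2}{\sqrt{\kappa+1}}.$$

The matrix $A=\mathrm{Id}+(\kappa-1)f_2f_2^t$ has condition number $\kappa$, and $AU=\sqrt\kappa\,\zeta$. For $h\equiv+\infty$ and $\delta>0$, Corollary 4.1 gives the ratio $(1+c)/(2c)=\rho(\kappa)$. Such values of $\kappa$ are dense in $(1,\infty)$, and $\rho$ is continuous. The case $\kappa=1$ is trivial. □

For a discrete structure, $b$ may be given by any Stieltjes matrix, that is, any symmetric positive-definite matrix with nonpositive off-diagonal entries. Thus $\kappa$ can be far smaller than $\operatorname{cond}(A)$. For elastic continua, Korn's inequality supplies the required control.

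**Corollary 5.1.** Let the data be nontrivial.

(a) Let $\Gamma$ be a bounded open part of the surface of a homogeneous isotropic half-space in $\mathbb R^3$. Then $\tau=1$, and (M) and (P) have the same unique solution.

(b) Let the body occupy a bounded connected Lipschitz domain $\Omega\subset\mathbb R^d$, clamped on a nonempty open part $\Gamma_D$ of its boundary. Let $\Gamma$ be an open part of $\partial\Omega\setminus\overline{\Gamma}_D$ on which the inward unit normal agrees with a Lipschitz field $N$ on $\overline\Omega$. Let the elasticity tensor be bounded, symmetric, and uniformly positive definite, so that

$$\lambda\|\nabla w\|_2^2\le e(w,w)\le\Lambda\|\nabla w\|_2^2$$

for some $\lambda,\Lambda>0$ and all $H^1$ fields vanishing on $\Gamma_D$. Then Assumption T and (9) hold. If $N$ is constant, then $\tau\le\rho(\Lambda/\lambda)$.

(c) In (b), let $\Omega$ be polyhedral and $N$ constant. Use conforming linear elements on shape-regular simplicial meshes that resolve $\Gamma_D$, and impose the contact conditions at the nodes in $\Gamma$, with any positive nodal weights as the measure. Then (9) holds with a factor independent of the mesh size and the weights.

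**Proof.** (a) By Boussinesq's solution (Ref. 17), the normal surface flexibility is convolution with a positive multiple of $1/|x|$. Its inverse is a multiple of $(-\Delta)^{1/2}$. Hence the energy of a normal surface displacement $w$ is a constant times

$$\iint_{\mathbb R^2\times\mathbb R^2}\frac{|w(x)-w(y)|^2}{|x-y|^3}\,dx\,dy.$$

In (2), $\mathcal W$ is the space of $w\in L^4(\mathbb R^2)$ for which this integral is finite, and $\gamma$ is restriction to $\Gamma$. The embedding $H\subset L^1(\Gamma)$ is continuous by Sobolev's inequality, and it is dense because $H$ contains the test functions. Replacing $w$ by $|w|$ does not increase the integral. So Theorem 5.2 applies with $b=a$ and $\kappa=1$.

(b) Here $\gamma w=w\cdot N$ on $\Gamma$, which is continuous into $L^1(\Gamma)$ by the trace theorem. The fields $\chi N$, with $\chi$ Lipschitz and zero on $\Gamma_D$, show that $H$ is dense. For $w\in\mathcal W$, put

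$$\tilde w=w+2(w\cdot N)^-N.$$

Then $\tilde w\in\mathcal W$ and $\gamma\tilde w=|\gamma w|$. The chain rule and Poincaré's inequality give $\|\nabla\tilde w\|_2\le C\|\nabla w\|_2$, with $C$ depending only on $\Omega$, $\Gamma_D$, and $N$. By (2), $a(|v|,|v|)\le C^2(\Lambda/\lambda)\,a(v,v)$. The Cauchy–Schwarz inequality now yields

$$\tau\le\tfrac12\big(1+C\sqrt{\Lambda/\lambda}\big). \tag{14}$$

If $N$ is constant, then $|\nabla\tilde w|=|\nabla w|$. Theorem 5.2 then applies with $b(v,v)=\lambda\min\{\|\nabla w\|_2^2\mid\gamma w=v\}$.

(c) Replace $\tilde w$ by its nodal interpolant. The map $z\mapsto z+2(z\cdot N)^-N$ fixes zero and does not increase distances, so it does not increase differences of nodal values. On a simplex of diameter $\ell$, the Dirichlet integral of an affine field is comparable to $\ell^{d-2}$ times the sum of the squared nodal differences. The constants depend only on $d$ and the shape regularity. Thus (14) holds uniformly. Finally, the definition of $\tau$ does not involve the weights. □

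We return to the discrete case and determine exactly when there is no loss. For disjoint index sets $F\ne\varnothing$ and $I$, let

$$B^{F,I}=A_{FF}-A_{FI}(A_{II})^{-1}A_{IF},$$

with $B^{F,\varnothing}=A_{FF}$. This positive-definite matrix is the flexibility of the nodes in $F$ when those in $I$ are held fixed.

**Theorem 5.3.** In the discrete case, fix $D\subset\{1,\dots,n\}$. Consider all nontrivial data with $h_i=+\infty$ exactly for $i\in D$, and all pairs $(F,I)$ as above with $F\supset D$.

(a) The design $q_P$ solves (M) for all such data if and only if $B^{F,I}U\ge0$ for all such pairs.

(b) It is the only solution of (M) for all such data if and only if every entry of $B^{F,I}U$ is positive for all such pairs.

**Proof.** *Sufficiency.* We follow a path of complementarity problems, in the spirit of Cottle (Ref. 18). For a vector $c\ge0$, consider

$$0\le z\le c,\qquad z_i=c_i\ \text{ if }(Az)_i<h_i,\qquad z_i=0\ \text{ if }(Az)_i>h_i. \tag{15}$$

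These are the optimality conditions for minimizing $\frac12z^tAz-\sum_{i\notin D}h_iz_i$ subject to $0\le z\le c$ and $z_D=c_D$. Hence (15) has exactly one solution.

Let $\mu,p$ be as in Theorem 4.1, and let $q\in K$ have a pressure $p'\le\mu U$. Put $r=\mu U-p'\ge0$, and let $z(s)$ solve (15) for $c=p'+sr$, $0\le s\le1$. By Proposition 2.1 and (8a), $z(0)=p'$ and $z(1)=p$.

For each partition $(F,I,Z)$ of the nodes with $F\supset D$, empty parts being allowed, the equations

$$z_F=c_F,\qquad(Az)_I=h_I,\qquad z_Z=0$$

have a unique solution, affine in $s$. It equals $z(s)$ on the closed, possibly empty, interval where

$$0\le z_I\le c_I,\qquad (Az)_F\le h_F,\qquad (Az)_Z\ge h_Z.$$

These finitely many intervals cover $[0,1]$. Thus $z(s)$ is continuous and piecewise affine. On each interval of positive length,

$$\Phi(Az)=\sum_{i\in F}(Az)_i+\sum_{i\notin F}h_i,\qquad\frac d{ds}\Phi(Az)=(B^{F,I}U)^tr_F\ge0,$$

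where the derivative is zero if $F=\varnothing$. But $\Phi(Az(0))\ge\delta=\Phi(Az(1))$. Hence $\Phi(Az(s))\equiv\delta$. Since $\delta<\sum_i h_i$, every interval of positive length has

$$F\ne\varnothing,\qquad(B^{F,I}U)^tr_F=0.$$

In case (a), the vector $B^{F,I}U$ is nonnegative and nonzero. So some $r_i$ vanishes, and $J_M(q)=\mu$. In case (b), $r_F=0$ on every such interval, so $z$ is constant. Then $p'=p$ and $q\le q_P$, and the volume constraint gives $q=q_P$.

*Necessity.* Fix a pair $(F,I)$, write $B=B^{F,I}$, and let $Z$ be the set of remaining nodes. Define $p$ to be $1$ on $F$, $1/2$ on $I$, and $0$ on $Z$. Put $u=Ap$ and

$$h_i=+\infty\ \ (i\in D),\qquad h_i=u_i+1\ \ (i\in F\setminus D),\qquad h_I=u_I,\qquad h_Z=u_Z-U.$$

Let $\delta=\Phi(u)$. Then (8) holds with $\mu=1$. The data are nontrivial, because $F\ne\varnothing$ and, by concavity, $\Phi(0)\le\Phi(u)-p^tu<\delta$.

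For a vector $\xi\ge0$ indexed by $F$ and small $s>0$, define

$$p'_F=U-s\xi,\qquad p'_I=p_I+s(A_{II})^{-1}A_{IF}\xi,\qquad p'_Z=0.$$

Then $(Ap')_I=h_I$, and the strict inequalities on $F$ and $Z$ persist. By Proposition 2.1, $q'=\min(Ap',h)$ has the pressure $p'$, and

$$U^tq'=\delta-s(BU)^t\xi,\qquad J_M(q')=1-s\min_i\xi_i.$$

If $(BU)_j<0$, take $\xi=e_j+\epsilon U$ with $\epsilon>0$ small. Then $q'\in K$ and $J_M(q')<1$, so $q_P$ does not solve (M). If $(BU)_j=0$, take $\xi=e_j$. Then $q'\in K$, $q'\ne q_P$, and $J_M(q')\le1$, so $q_P$ is not the only solution. □

For $D=\{1,\dots,n\}$, the only matrix to be tested is $A$ itself. The two conditions then become Assumptions A2 and A1 of Ref. 4. Once a single node carries a bound, even positivity of all entries of $A$ is insufficient.

**Example 5.1.** Let

$$A=\begin{bmatrix}9&2&2\\2&5&2\\2&2&1\end{bmatrix},\qquad h=(+\infty,+\infty,36)^t,\qquad\delta=198.$$

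Here $B^{\{1,2\},\{3\}}$ is the matrix of Example 5.1 in Ref. 4. By Theorem 4.1, $q_P=(99,63,36)^t$, with forces $(9,9,0)^t$. The admissible design $(100,62,36)^t$ has the forces $(8,6,8)^t$, and hence a lower peak.

## 6. Two-Sided Bounds on the Gap

In the discrete case, we now add an upper bound on the gap and replace $K$ in both problems by

$$K'=\{q\mid l\le q\le h,\ U^tq\ge\delta\},\qquad l,h\in\mathbb R^n.$$

In our notation, Theorem 6.1 of Ref. 4 states the following. A design $q\in K'$ with pressure $p$ solves (P) if and only if there is $\mu\ge0$ such that

$$\mu(U^tq-\delta)=0,\qquad p_i>\mu\Rightarrow q_i=l_i,\qquad p_i<\mu\Rightarrow q_i=h_i. \tag{16}$$

**Theorem 6.1.** Every solution of (P) solves (M), for all $l,h,\delta$ with $K'\ne\varnothing$, if and only if

$$A^{-1}=\operatorname{diag}(d_1,\dots,d_n)+\beta UU^t,\qquad d_i\ge0,\quad\beta\ge0. \tag{17}$$

**Proof.** *Necessity.* We may assume $n\ge2$. Put $S=A^{-1}$ and fix $i$. Let

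$$p=U+e_i,\qquad q=Ap,\qquad l=q-U+e_i,\qquad h=q+U,\qquad\delta=U^tq.$$

Then (16) holds with $\mu=1$, so $q$ solves (P), and hence (M). Let $\xi$ satisfy $\xi_i\ge0$ and $U^t\xi\ge0$. For small $s>0$, the design $q+s\xi$ is admissible and has the pressure $p+sS\xi$, with peak $2+s(S\xi)_i$. Thus $(S\xi)_i\ge0$.

For $j,k\ne i$, the choices $\xi=e_j$, $\xi=\pm(e_j-e_k)$, and $\xi=e_i-e_j$ give

$$S_{ij}\ge0,\qquad S_{ij}=S_{ik},\qquad S_{ii}\ge S_{ij}.$$

Since $S$ is symmetric, (17) follows.

*Sufficiency.* Let $q,p,\mu$ satisfy (16). Suppose that some $q'\in K'$ has a pressure $p'$ with $\|p'\|_\infty<M:=\|p\|_\infty$. Put $u=Ap$, $u'=Ap'$, $\sigma=U^tu$, and $\sigma'=U^tu'$. By (17),

$$p'_j-p_j=d_j(u'_j-u_j)+\beta(\sigma'-\sigma). \tag{18}$$

We first show that $\sigma'\ge\sigma$. Assume the contrary, and let $Z=\{j\mid p_j=0\}$. For $j\in Z$, (18) gives $d_j(u'_j-u_j)\ge\beta(\sigma-\sigma')$. As $d_j+\beta>0$, this implies $d_j>0$ and $u'_j\ge u_j$. If $\mu=0$, then also $u_j=q_j=l_j\le u'_j$ for $j\notin Z$, so $\sigma'\ge\sigma$. If $\mu>0$, then $U^tq=\delta$ and $q_Z=h_Z$, so

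$$\sigma'-\delta\ge\sum_j(u'_j-q'_j)\ge\sum_{j\in Z}(u_j-h_j)=\sigma-\delta.$$

Both cases contradict the assumption. Thus $\sigma'\ge\sigma$.

If $M>\mu$, a node with $p_i=M$ has $u_i=q_i=l_i\le u'_i$. Then (18) gives $p'_i\ge M$, which is impossible.

If $M\le\mu$, then $\mu>0$ and $U^tq=\delta$. At a node with $p_i=\mu$, (18) gives $q'_i\le u'_i<u_i=q_i$. At every other node, $q'_i\le h_i=q_i$. The volume constraint forces $q'=q$, again a contradiction. □

The estimates of Section 5 do not survive an upper bound on the gap.

**Example 6.1.** Take the nodes $0,1,\dots,k^2$, and let

$$A^{-1}=\begin{bmatrix}1&-U^t/(2k)\\-U/(2k)&\mathrm{Id}\end{bmatrix},\qquad l=e_0,\qquad h=U,\qquad\delta=1.$$

Here $A^{-1}$ is a Stieltjes matrix, so $\tau=1$; also $\operatorname{cond}(A)=3$. Since $E$ is nondecreasing, $q=l$ solves (P). Its pressure is $\frac34e_0$. Put $T=3/(4+2k)$. The admissible design with $q'_0=1$ and $q'_j=T+1/(2k)$ for $j\ge1$ has the pressure $TU$. The ratio of the two peaks is $1+k/2$, which is unbounded.

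## 7. Conclusions and Comments

Under a volume constraint and a lower bound on the gap, the proposal of Benedict and Taylor is correct up to the factor $\tau$, for every load. It is exact for the isotropic half-space. For discrete structures, Theorem 5.3 identifies the flexibility matrices for which it is always exact. The loss is moderate for moderate $\kappa$; for instance, $\rho(2)<1.04$ and $\rho(10)<1.37$.

The sharpness in Theorem 5.2 and the hardness in Theorem 3.3 concern the class of all discrete structures. They do not show that the constants of Corollary 5.1(b) and (c) are best for a particular continuum. For a continuous body with $\tau>1$ and a bound on the gap, (9) compares $q_P$ with every admissible design, but we do not claim that the infimum in (M) is attained. Friction, rigid-body modes, bounds on the slope of the obstacle, and design changes that alter the stiffness are not covered.
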